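# Optimality of Alternating Least Squares Optimisation for Rank-One Approximation to Random Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating least squares (ALS) method for rank-one approximation always converges, but convergence says nothing about the quality of the result. We determine this quality for large Gaussian tensors of order $d\ge3$ and mode size $n$, and we compare ALS with all methods that access the tensor through adaptively chosen linear measurements. In the natural scaling, the norm of the ALS iterate approaches $2\sqrt{d-1}$, which is less than the norm of the best rank-one approximation. In the limit $n\to\infty$, the gap after $k$ sweeps has exact order $k^{-2/3}$. One sweep costs $dn$ measurements. Our main result is that no method with $o(n^3)$ measurements does better than ALS, whatever its computing power. For $d=3$ this is sharp, since $n^3$ measurements determine the tensor. In particular, ALS itself stays at the value $2\sqrt{d-1}$ throughout the range $1\ll k\ll n^2$.

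**Keywords:** rank-one approximation, alternating least squares optimisation, random tensors, information-based complexity.

**MSC:** 15A69, 60B20, 65K05, 65Y20, 68Q17, 90C26.

## 1 Introduction

Let $d\ge3$, and let $b$ belong to the Euclidean tensor space $\mathcal V=\bigotimes_{\mu=1}^d\mathbb R^n$. For $p=(p_1,\dots,p_d)\in(\mathbb R^n)^d$ we set
$$U(p):=p_1\otimes\dots\otimes p_d,\qquad \Phi(p):=\langle b,U(p)\rangle .$$
If the $p_\mu$ are unit vectors, the multiple of $U(p)$ closest to $b$ is $v=\Phi(p)U(p)$, and
$$\|b-v\|^2=\|b\|^2-\Phi(p)^2 .$$
Rank-one approximation is therefore the maximisation of $\Phi$ over the product $\mathbb B$ of $d$ unit balls. The maximum is the spectral norm $\|b\|_\sigma$.

With normalised factors, a micro step of ALS in mode $\mu$ is
$$p_\mu\leftarrow \nabla_\mu\Phi(p)/\|\nabla_\mu\Phi(p)\| .\tag{1}$$
A sweep updates every mode once. The ordering is prescribed in advance and may change from sweep to sweep. We write $v_k=\Phi(p)U(p)$ for the iterate after $k$ sweeps. The norms $\|v_k\|$ are nondecreasing.

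Espig and Khachatryan [6] showed that ALS may converge sublinearly, linearly or superlinearly. They also showed that the initial guess and the ordering can decide whether the global optimum is found. Convergence was proved by Wang and Chu [22] for generic tensors and by Uschmajew [20] for all tensors. Hu and Li [10] proved that the rate is generically linear. These results do not say how good the computed approximation typically is, or whether another method of comparable cost would find a better one.

We answer both questions for a tensor with uniformly distributed direction. **From now on, the entries of $b$ are independent $N(0,1/n)$ variables.** Put
$$q:=d-1,\qquad \Lambda:=2\sqrt{d-1}.$$
It is known that $\|b\|_\sigma$ converges in probability to $\Lambda^*=\sqrt d\,E_0(d)$, where $E_0(d)$ is the ground state energy of the spherical $d$-spin model [2, 5]. Moreover $\Lambda^*>\Lambda$, see [1]. For $d=3$ we have $\Lambda\approx2.828$ and $\Lambda^*\approx2.870$. These facts about $\Lambda^*$ are used only in Section 5.

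**Notation 1.1.** We write $\mathbb N_d=\{1,\dots,d\}$ and $\|p\|^2=\sum_\mu\|p_\mu\|^2$. The orthogonal projection onto a subspace $S$ is $\Pi_S$. The letters $c,C$ denote positive constants that depend only on $d$.

**Definition 1.2.** A *scheme with $N$ measurements* chooses tensors $a_1,\dots,a_N\in\mathcal V$ one after another and receives the numbers $\langle b,a_t\rangle$. Each $a_t$ is a measurable function of the numbers received before. The output $x\in\mathbb B$ is a measurable function of all $N$ numbers. The scheme may also use randomness that is independent of $b$.

The measurements are exact and need not have rank one. No bound on computing time and no continuity is imposed. A sweep of ALS uses $dn$ measurements, and the evaluation of a Hessian of $\Phi$ uses $O(n^2)$. Gradient methods, Newton methods, Krylov methods, linear sketching and adaptive sampling of entries are all schemes.

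**Theorem 1.3.** *For every $\kappa>0$ there is $\varepsilon=\varepsilon(d,\kappa)>0$ such that the following holds for $n\ge n_0(d,\kappa)$. The output $x$ of every scheme with at most $\varepsilon n^3$ measurements satisfies*
$$\mathbb P\big(\Phi(x)>\Lambda+\kappa\big)\le e^{-\varepsilon n}.$$

ALS comes arbitrarily close to this bound with $O(n)$ measurements.

**Theorem 1.4.** *Let the initial guess be independent of $b$. There are numbers $\lambda_1<\lambda_2<\dots$, depending only on $d$ and the ordering, such that $\|v_k\|\to\lambda_k$ in probability as $n\to\infty$, and*
$$c\,k^{-2/3}\le\Lambda-\lambda_k\le C\,k^{-2/3}\qquad(k\ge1).$$

The number $\Lambda$ is known in spin glass theory as the threshold energy. The closest earlier result is due to Huang and Sellke. They proved that $\Lambda$ cannot be exceeded by algorithms whose output is a Lipschitz function of $b$ with a dimension-free constant [11], and that a message passing algorithm attains it [12]. The Lipschitz hypothesis suits a fixed number of iterations of a stable method. Theorem 1.3 replaces stability by a count of information, and it applies to $o(n^2)$ iterations of any method with $O(n)$ measurements per iteration. Lower bounds for adaptive measurements of matrices can be found in [14, 18].

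For symmetric tensors, Sellke [17] proved that Langevin dynamics at low temperature attains the threshold, as predicted in [4]. His proof uses the noise to leave saddle points, so it does not apply to ALS. The exponent $2/3$ was conjectured from numerical data by Folena and Zamponi [8] for gradient flow in the symmetric model of order three.

Several tools are borrowed. Tree expansions of iterations with random data appear in [3, 13], and Lemma 2.3 uses a Krylov recursion like those of [16]. The Gaussian shift in Lemma 4.1 follows Latała [15], and our greedy decompositions are energy increment arguments as in [9]. Lemma 4.4 uses the uniform concentration idea of Subag [19], as does [11]. The final integral estimate in Section 4 is the majorisation argument of [11, Section 1.3.2].

## 2 The Alternating Least Squares Algorithm for Gaussian Tensors

We use two standard facts. First, if $f$ is $L$-Lipschitz on $\mathcal V$, then
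$$\mathbb P\big(f(b)>\mathbb Ef(b)+s\big)\le e^{-ns^2/(2L^2)} .\tag{2}$$
Second, let $S$ be the span of the first $t$ measurement tensors of a scheme. Conditionally on the numbers received so far,
$$\Pi_Sb\ \text{ is known, and }\ (\mathrm{Id}-\Pi_S)b\sim N\big(0,(\mathrm{Id}-\Pi_S)/n\big).\tag{3}$$
This follows by induction on $t$, because orthogonal components of $b$ are independent.

**Lemma 2.1.** *Let $X(z)$ be a centred Gaussian process on a compact set of tuples with prescribed $\|z_\mu\|^2=\Delta_\mu$. Suppose that its covariance is $\zeta(\langle z_1,z_1'\rangle,\dots,\langle z_d,z_d'\rangle)/n$, where $\zeta$ is a polynomial with nonnegative coefficients. Then*
$$\mathbb E\max_z X(z)\le\Big(\sum_\mu\Delta_\mu\Big)^{1/2}\Big(\sum_\mu\partial_\mu\zeta(\Delta)\Big)^{1/2}.$$

*Proof.* For $|r_\mu|\le\Delta_\mu$, the mean value theorem gives $\zeta(\Delta)-\zeta(r)\le\sum_\mu\partial_\mu\zeta(\Delta)(\Delta_\mu-r_\mu)$. Hence the increments of $X$ are dominated in $L^2$ by those of $\sum_\mu(\partial_\mu\zeta(\Delta)/n)^{1/2}\langle g_\mu,z_\mu\rangle$, with independent standard Gaussian vectors $g_\mu$. Apply the Sudakov–Fernique inequality [21] and the Cauchy–Schwarz inequality. ∎

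In particular, $\mathbb E\|b\|_\sigma\le d$. By (2),
$$\mathbb P\big(\|b\|_\sigma>d+1\big)\le e^{-n/2}.\tag{4}$$

We now describe a deterministic tensor which governs any fixed number of ALS steps.

**Definition 2.2.** Trees of mode $\mu\in\mathbb N_d$ are defined recursively. There is one leaf $e_\mu$, of height $0$. If $\tau_\nu$ is a tree of mode $\nu$ for each $\nu\ne\mu$, then $[\tau_\nu]_{\nu\ne\mu}$ is a tree of mode $\mu$ with children $\tau_\nu$. Its height is one more than the largest height of its children.

Let $\mathcal H_\mu$ consist of the finite linear combinations of trees of mode $\mu$, with the trees as an orthonormal basis. For $x\in\bigoplus_\mu\mathcal H_\mu$ we extend the bracket multilinearly and set
$$u_\mu(x):=[x_\nu]_{\nu\ne\mu},\qquad B(x):=\sum_{\mu=1}^d\langle x_\mu,u_\mu(x)\rangle .$$

The form $B$ is multilinear and $|B(x)|\le d\prod_\mu\|x_\mu\|$. An entry $B(\tau_1,\dots,\tau_d)$ equals $1$ if one of the trees has the others as its children, and it equals $0$ otherwise.

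For $\nu\neq\mu$, let $V_{\nu\mu}(x):\mathcal H_\mu\to\mathcal H_\nu$ be the linear map obtained from $u_\nu(x)$ by regarding $x_\mu$ as the variable. It is an isometry if all components of $x$ are unit vectors. We have
$$\nabla_\mu B(x)=u_\mu(x)+\sum_{\nu\ne\mu}V_{\nu\mu}(x)^Tx_\nu .\tag{5}$$

**Lemma 2.3.** *Fix $h$ and unit vectors $p_1^0,\dots,p_d^0$. There are random vectors $w_\tau\in\mathbb R^n$, indexed by the trees of height at most $h$ and orthonormal within each mode, with $w_{e_\mu}=p_\mu^0$ and the following property. For each such tree $\tau=[\tau_\nu]_{\nu\ne\mu}$, the contraction $c_\tau\in\mathbb R^n$ of $b$ with the vectors $w_{\tau_\nu}$ satisfies*
$$c_\tau=\sum_{\sigma}B(\tau_1,\dots,\tau_{\mu-1},\sigma,\tau_{\mu+1},\dots,\tau_d)\,w_\sigma+o(1),$$
*where the error tends to zero in probability as $n\to\infty$.*

*Proof.* List the trees of all modes by increasing height and proceed by induction. The *fibre* of $\tau$ is the space of product tensors with factors $w_{\tau_\nu}$, $\nu\ne\mu$, and an arbitrary factor in mode $\mu$. Measuring $b$ on this fibre yields $c_\tau$. Let $w_\tau$ be the normalised component of $c_\tau$ orthogonal to the earlier vectors of mode $\mu$.

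Consider the tensors in the fibre whose $\mu$-th factor is orthogonal to these earlier vectors. They are orthogonal to all earlier fibres. By (3), the coefficient of $w_\tau$ in $c_\tau$ tends to $1$.

Now let $\sigma$ be an earlier tree of mode $\mu$, and let $T$ be the tensor in the fibre with $\mu$-th factor $w_\sigma$. Then $\langle c_\tau,w_\sigma\rangle=\langle b,T\rangle$. If $T$ lies in an earlier fibre, the induction hypothesis shows that $\langle b,T\rangle$ tends to the corresponding entry of $B$. Otherwise $T$ is orthogonal to all earlier fibres, and $\langle b,T\rangle\to0$ by (3). In this case the entry of $B$ is zero: if one of the $d$ trees had the others as its children, it would be an earlier tree whose fibre contains $T$.

Finally, a tree $\sigma$ later than $\tau$ is not a child of any $\tau_\nu$, so its entry is zero. ∎

Let $x^t$ be the result of $t$ micro steps (1) applied to $B$, starting from $x^0=(e_1,\dots,e_d)$. Put $\beta_t:=B(x^t)$ and $\lambda_k:=\beta_{dk}$. By (5), **all coefficients of $x^t$ are nonnegative**. If step $t+1$ updates mode $\mu$, then $\beta_{t+1}x_\mu^{t+1}=\nabla_\mu B(x^t)$. Taking the inner product with $x^t_\mu$ gives
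$$\beta_{t+1}\|x^{t+1}-x^t\|^2=2(\beta_{t+1}-\beta_t),\qquad 1=\beta_1\le\beta_2\le\cdots.\tag{6}$$

**Corollary 2.4.** *For every fixed $k\ge1$, we have $\|v_k\|\to\lambda_k$ in probability.*

*Proof.* Condition on the initial guess and apply Lemma 2.3 with $h=dk$. By induction, the $\mu$-th factor after $t\le dk$ micro steps is $\sum_\tau x_\mu^t(\tau)w_\tau+o(1)$, and the normalising factor in step $t$ is $\beta_t+o(1)$. The induction uses multilinearity, (4) and $\beta_t\ge1$. ∎

## 3 Convergence Analysis

In this section, $x$ is a tuple of unit vectors $x_\mu\in\mathcal H_\mu$, and $P_h$ is the projection onto the trees of height at least $h$. We put
$$\omega(s):=\sqrt{q\,s^{q-1}},\qquad\text{so that}\qquad d\int_0^1\omega(s)\,ds=\Lambda .\tag{7}$$

**Lemma 3.1.** *If $\|P_Hx\|^2\le d/2$, then $B(x)\le\Lambda-c/H$. In particular, $B(x)<\Lambda$ for every $x$.*

*Proof.* For $h\ge-1$, let $\alpha_\mu(h)$ be the squared norm of the part of $x_\mu$ of height at most $h$. The part of $u_\mu(x)$ of height at most $h+1$ has squared norm $\prod_{\nu\ne\mu}\alpha_\nu(h)$. Denote the averages of these two quantities over $\mu$ by $s_h$ and $f_h$. Maclaurin's inequality gives $f_h\le s_h^q$. By the Cauchy–Schwarz inequality at each height,
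$$\frac{B(x)}d\le\sum_{h\ge0}\sqrt{(s_{h+1}-s_h)(f_h-f_{h-1})}\le\frac12\sum_{h\ge0}\omega(s_h)(s_{h+1}-s_h)+\frac12\sum_{h\ge0}\frac{f_h-f_{h-1}}{\omega(s_h)} .$$
Terms with $s_h=0$ are omitted.

Since $1/\omega(s_h)$ is nonincreasing, summation by parts shows that the last sum does not decrease when $f_h$ is replaced by $s_h^q$. Since $(s^q)'=\omega^2$, that sum is at most $\int_0^1\omega$.

The first sum on the right is a lower Riemann sum for $\int_0^1\omega$. We have $s_{H-1}\ge1/2$, so its nodes cut $[1/4,1/2]$ into at most $H$ intervals. On this interval $\omega'\ge c$, because $d\ge3$. Hence the Riemann sum is at most $\int_0^1\omega-c/H$. ∎

The next lemma is a gradient inequality of Łojasiewicz type on the nonnegative cone. It explains why ALS does not linger at saddle points below the threshold.

**Lemma 3.2.** *Let $x$ have nonnegative coefficients, and put $r(x):=\nabla B(x)-B(x)x$. Then*
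$$\|r(x)\|\ge c\,(\Lambda-B(x))^{5/4}.$$

*Proof.* Write $r=r(x)$, $V_{\nu\mu}=V_{\nu\mu}(x)$ and $\bar u=q^{-1/2}(u_\mu(x))_\mu$. Define
$$(Kf)_\mu:=q^{-1/2}\sum_{\nu\ne\mu}V_{\nu\mu}^Tf_\nu .$$
The operator $K$ has nonnegative entries, $K\bar u=x$, and $\nabla B(x)=\sqrt q\,(\bar u+Kx)$. A tree is higher than its children, so $P_hK=P_hKP_h$.

We first bound the norm of $P_hK$. Put $\eta=\|P_hx\|^2$. For each $\nu$,
$$\Big\|\sum_{\mu\ne\nu}V_{\nu\mu}P_h\phi_\mu\Big\|^2=\sum_{\mu\ne\nu}\|P_h\phi_\mu\|^2+\sum_{\substack{\mu,\mu'\ne\nu\\ \mu\ne\mu'}}\langle\phi_\mu,P_hx_\mu\rangle\langle\phi_{\mu'},P_hx_{\mu'}\rangle\le(1+\eta)\|\phi\|^2 .$$
Taking adjoints and using the Cauchy–Schwarz inequality, we obtain
$$\|P_hKf\|^2\le\sum_\nu\sum_{\mu\ne\nu}\|P_hV_{\nu\mu}^Tf_\nu\|^2\le(1+\eta)\|f\|^2 .\tag{8}$$

Let $L\ge2$ be the least integer with $B(x)\le\Lambda\cos(\pi/L)$. Then $L\le C(\Lambda-B(x))^{-1/2}$. Set $\gamma_j=\sin(j\pi/L)$ and $f^j=\gamma_j\bar u-\gamma_{j+1}x$. For $1\le j<L$ we have, coefficient by coefficient,
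$$f^j-Kf^{j-1}=\gamma_j\big(\bar u+Kx-2\cos(\pi/L)\,x\big)\le|r| .$$
For the positive parts, this gives
$$(P_hf^j)_+\le P_hK(P_hf^{j-1})_++|r| .$$
Since $f^0\le0$ and $f^{L-1}=\sin(\pi/L)\,\bar u\ge0$, inequality (8) yields
$$\sin(\pi/L)\,\|P_h\bar u\|\le L(1+\eta)^{L/2}\|r\| .$$

Choose the least $h$ with $\eta\le1/L$. Then $h\ge1$, and $\|P_{h-1}x_\nu\|^2>1/(dL)$ for some $\nu$. For $\mu\ne\nu$ we have $\|P_hu_\mu(x)\|\ge\|P_{h-1}x_\nu\|$. Therefore $\|r\|\ge cL^{-5/2}$, which proves the claim. ∎

**Lemma 3.3.** *For $a>0$, put $\Omega_t:=\prod_{s=1}^t(\Lambda\cosh a)/\beta_s$. Then $\|P_hx_\mu^t\|\le\Omega_t\,e^{-ah}$ for all $t,h\ge0$ and all $\mu$.*

*Proof.* By Lemma 3.1, the sequence $\Omega_t$ is increasing, and $\Omega_0=1$. Let $\gamma=e^{-a}/\sqrt q$. We claim that
$$x_\mu^t\in\mathbb Re_\mu+\sum_{s<t}R_\mu(t,s)\,u_\mu(x^s)\qquad\text{with}\qquad\sum_{s<t}|R_\mu(t,s)|\,\Omega_s\le\gamma\,\Omega_t .\tag{9}$$
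This holds for $t=0$, and it persists in modes that are not updated. We have $V_{\nu\mu}(x^t)^Te_\nu=0$ and
$$V_{\nu\mu}(x^t)^Tu_\nu(x^s)=\Big(\prod_{\iota\ne\mu,\nu}\langle x_\iota^t,x_\iota^s\rangle\Big)x_\mu^s ,$$
where the product has modulus at most one. Insert (9) into (5), first for $x_\nu^t$ and then for $x_\mu^s$. This represents $\beta_{t+1}x_\mu^{t+1}$ with a weighted coefficient sum of at most
$$(1+q\gamma^2)\,\Omega_t=\gamma\,\Omega_t\,\Lambda\cosh a=\beta_{t+1}\gamma\,\Omega_{t+1}.$$
Thus (9) holds for all $t$.

The lemma is trivial for $h=0$. It follows for all $h$ by induction, using (9) and
$$\|P_{h+1}u_\mu(x^s)\|^2\le\sum_{\nu\ne\mu}\|P_hx_\nu^s\|^2\le q\,\Omega_s^2e^{-2ah}. \qquad ∎$$

*Proof of Theorem 1.4.* Convergence is Corollary 2.4. Put $G_k=\Lambda-\lambda_k>0$.

The map $r$ is Lipschitz on the product of unit spheres, and $r_\mu$ vanishes immediately after an update of mode $\mu$. Every mode is updated in sweep $k+1$, so (6) gives $\|r(x^{dk})\|^2\le C(\lambda_{k+1}-\lambda_k)$. By Lemma 3.2,
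$$G_k-G_{k+1}\ge c\,G_k^{5/2}.$$
Hence $\lambda_k$ increases strictly and $G_{k+1}^{-3/2}-G_k^{-3/2}\ge c$. This proves $G_k\le Ck^{-2/3}$.

For the lower bound, take $t=dk$ and $a=t^{-1/3}$ in Lemma 3.3. The upper bound just proved gives
$$\log\Omega_t\le\tfrac12ta^2+\sum_{s=1}^t(\Lambda-\beta_s)\le Ct^{1/3}.$$
Therefore $\|P_Hx^t\|^2\le d/2$ for some $H\le Ct^{2/3}$. Lemma 3.1 now gives $G_k\ge ck^{-2/3}$. ∎

## 4 Optimality Analysis

A scheme with $\varepsilon n^3$ measurements can touch every direction of every mode, so the reduction of Section 2 does not apply. Instead, we cut its output into finitely many orthogonal pieces. We order them so that, when a piece is identified, the terms of order three and higher in that piece are still almost unmeasured. The terms of order one and two can be bounded sharply. The decomposition depends on the future of the scheme, but it has so short a description that a union bound removes this dependence.

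A *list* is a finite set $\mathcal L$ of unit vectors in $\mathbb R^n$. We write $|y|_{\mathcal L}:=\max_{w\in\mathcal L}|\langle w,y\rangle|$, with the value $0$ for the empty list. For a tuple $y$, we also take the maximum over the modes.

### 4.1 The measured part of the tensor

The first lemma says that a subspace of small relative dimension sees a product tensor only if some factor correlates with a member of a short list.

**Lemma 4.1.** *For $r\ge1$ and $\rho,\eta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for large $n$. Let $Q$ be a symmetric operator on $\bigotimes^r\mathbb R^n$ with $0\le Q\le\mathrm{Id}$ and $\operatorname{tr}Q\le\varepsilon n^r$. Then there is a list $\mathcal L$ of size at most $e^{\eta n}$ such that, whenever all $\|y_\mu\|\le1$,*
$$\|Q^{1/2}(y_1\otimes\dots\otimes y_r)\|\le\rho+2\sum_{\mu=1}^r|y_\mu|_{\mathcal L}\prod_{\nu\ne\mu}\|y_\nu\| .$$

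*Proof.* For $J\subseteq\mathbb N_r$, let $Q_J$ be the partial trace of $Q$ over the modes outside $J$, divided by $n^{r-|J|}$. Then $0\le Q_J\le\mathrm{Id}$. Put $y_J=\bigotimes_{\mu\in J}y_\mu$ and $h_J(y)=\|Q_J^{1/2}y_J\|$. Starting from $\rho_r=\rho$, define for $j=r,\dots,1$
$$K_j=\frac{2^{r+3}r^2}{\eta\,\rho_j^4},\qquad \rho_{j-1}^2=\frac{\rho_j^2}{32(1+K_j)^j},$$
and let $\varepsilon=\rho_0^2$. Thus $h_\emptyset\le\rho_0$.

Call a tuple $y$ in the product of unit balls *$J$-critical* if $h_J(y)>\rho_{|J|}$ and $h_I(y)\le\rho_{|I|}$ for all $I\subsetneq J$. If $h_{\mathbb N_r}(y)>\rho$, then $y$ is $J$-critical for some $J\neq\emptyset$.

*Step 1: a packing bound.* Fix $J\ne\emptyset$ and put $j=|J|$. Let $g_\mu$, $\mu\in J$, be independent $N(0,(K_j/n)\mathrm{Id})$ vectors. For $J$-critical $y$, expansion of the tensor product gives
$$\mathbb E\big\|Q_J^{1/2}\big((y+g)_J-y_J\big)\big\|^2=\sum_{I\subsetneq J}K_j^{\,j-|I|}h_I(y)^2\le\rho_j^2/32 .$$
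Hence $y+g$ lies in the set $O_y=\{z:\|Q_J^{1/2}(z_J-y_J)\|<\rho_j/4\}$ with probability at least $1/2$. The density of the law of $y+g$ with respect to that of $g$ has second moment at most $e^{rn/K_j}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(g\in O_y)\ge\tfrac14e^{-rn/K_j}.$$
Take a maximal family of $J$-critical tuples $y^i$ whose images $Q_J^{1/2}y^i_J$ have mutual distances greater than $\rho_j/2$. The sets $O_{y^i}$ are disjoint, so the family has at most $4e^{rn/K_j}$ members.

*Step 2: a preliminary list.* Fix $\mu\in J$. Let $\mathcal L_J$ consist of the left singular vectors of the mode-$\mu$ unfoldings of the tensors $Z_i=Q_Jy_J^i$. Then $|\mathcal L_J|\le4ne^{rn/K_j}$. If $y$ is $J$-critical, maximality provides an $i$ with
$$\langle Z_i,y_J\rangle\ge h_J(y)^2-h_J(y)\rho_j/2\ge\rho_j^2/2 .$$
The squared singular values of the unfolding sum to $\|Z_i\|^2\le1$. It follows that $|y_\mu|_{\mathcal L_J}\ge\rho_j^2/2$.

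*Step 3: greedy removal.* Given $y$, start with $X=\{0\}\subset\mathbb R^n$, and always write $y'_\mu=y_\mu-\Pi_Xy_\mu$. As long as $h_{\mathbb N_r}(y')>\rho$, the tuple $y'$ is $J$-critical for some $J$. We then add to $X$ a vector of $\mathcal L_J$ supplied by Step 2. This lowers $\|y'\|^2$ by at least $\rho_{|J|}^4/4$. So the process ends, having used at most $4r/\rho_{|J|}^4$ vectors from each $\mathcal L_J$.

The dimension of the final space $X$ is bounded independently of $n$. By the choice of $K_j$, there are at most $n^{O(1)}e^{\eta n/2}$ possibilities for $X$. Let $\mathcal L$ be the union of $\frac12$-nets, of bounded size, of their unit spheres. Then $\|\Pi_Xy_\mu\|\le2|y_\mu|_{\mathcal L}$. The claim follows from $h_{\mathbb N_r}(y')\le\rho$ on replacing the factors $y'_\mu$ by $y_\mu$ one at a time. ∎

**Corollary 4.2.** *For $\rho,\eta\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for large $n$. To every $m\in\mathbb B$ and every subspace $S\subset\mathcal V$ with $\dim S\le\varepsilon_0n^3$ we can assign a list $\mathcal L(S,m)$ of size at most $e^{\eta n}$ such that*
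$$\|\Pi_SU(p)\|\le\rho+2\sum_{\mu\in I}|p_\mu|_{\mathcal L(S,m)}\prod_{\nu\in I\setminus\{\mu\}}\|p_\nu\|$$
*whenever $I\subseteq\mathbb N_d$, $|I|\ge3$, $p\in\mathbb B$, and $p_\mu=m_\mu$ for $\mu\notin I$.*

*Proof.* For each $I$, let $\iota_I$ be the linear map that inserts the factors $m_\mu$, $\mu\notin I$. The operator $Q=\iota_I^T\Pi_S\iota_I$ satisfies $0\le Q\le\mathrm{Id}$ and $\operatorname{tr}Q\le\varepsilon_0n^{|I|}$. Apply Lemma 4.1 with $\rho/2$ and $\eta/2$, and take the union of the lists. ∎

The inequality is obtained with room to spare. We may therefore take the first suitable list from a fixed countable dense family, which makes the assignment measurable. We choose $\mathcal L(\{0\},m)=\emptyset$.

**Lemma 4.3.** *Let $0<\rho\le1/(2d)$ and $n\ge n_0(d,\rho)$. Let $S$ be the span of the measurement tensors of a scheme. With probability at least $1-e^{-n}$,*
$$|\langle\Pi_Sb,U(p)\rangle|\le C\sqrt{\log(1/\rho)}\,\big(\|\Pi_SU(p)\|+\rho\big)\qquad\text{for all }p\in\mathbb B .$$

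*Proof.* Orthonormalise the measurement tensors successively. For fixed $T\in\mathcal V$ and $s\in\mathbb R$, repeated use of (3) gives
$$\mathbb E\exp\big(ns\langle\Pi_Sb,T\rangle-\tfrac12ns^2\|\Pi_ST\|^2\big)=1 .$$
Put $L^2=2+d\log(3/\rho)$. For $s>0$ we deduce that $|\langle\Pi_Sb,T\rangle|\le\frac s2\|\Pi_ST\|^2+L^2/s$, except with probability $2e^{-nL^2}$.

Take a union bound over $s=L/(i\rho)$ with $1\le i\le\lceil1/\rho\rceil$, and over $T=U(p)$ with $p$ in a product of $\rho$-nets of size at most $(3/\rho)^{dn}$. On the net this gives the bound $\frac32L(\|\Pi_ST\|+\rho)$. Consequently $\|\Pi_Sb\|_\sigma\le3L+d\rho\|\Pi_Sb\|_\sigma$, so that $\|\Pi_Sb\|_\sigma\le6L$. Passing from the net to all of $\mathbb B$ costs at most $CL\rho$. ∎

### 4.2 The gain from one piece

Call $(m,\delta)$ *admissible* if $m_\mu\perp\delta_\mu$ for all $\mu$ and $m+\delta\in\mathbb B$. Let $U_2(m,\delta)$ be the sum of those products in the expansion of $U(m+\delta)$ that contain at most two factors from $\delta$. For $z\in\mathbb B$, expansion into products with factors from $m$, $\delta$ and $z$ gives
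$$U_2(m+\delta,z)-U_2(m,\delta)=D_1(z)+D_2(z)+D_3(z),\tag{10}$$
where

- $D_1$ collects the products with one factor from $z$ and at most one from $\delta$;
- $D_2$ collects those with two factors from $z$ and none from $\delta$;
- $D_3$ collects those with at most two factors from $z$ and at least three from $\delta$ and $z$ together.

Let $A(m)$ be the span of all product tensors that have the factor $m_\mu$ in at least $d-2$ modes $\mu$. Then $\dim A(m)\le d^2n^2$, and $D_1(z),D_2(z)\in A(m)$. Define
$$\chi(m,\delta):=\sum_\mu\Big(\prod_{\nu\ne\mu}\|m_\nu\|^2+\sum_{\nu\ne\mu}\|\delta_\nu\|^2\prod_{\iota\ne\mu,\nu}\|m_\iota\|^2\Big).$$
For admissible pairs, expansion and Maclaurin's inequality show that
$$\chi(m,\delta)\le\chi(m+\delta,0)\le d\big(\|m+\delta\|^2/d\big)^q .\tag{11}$$
We may therefore put
$$\Gamma(z):=\|z\|\,\big(\chi(m+\delta,z)-\chi(m,\delta)\big)^{1/2}.$$
This function is nondecreasing in each $\|z_\mu\|$.

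Let $b'$ be an independent copy of $b$. For a subspace $W\subset\mathbb R^n$, define
$$\psi(W):=\mathbb E_{b'}\max_{z\in\mathbb B,\ z_1,\dots,z_d\perp W}\big(\langle b,D_2(z)\rangle+\langle b',D_3(z)\rangle-\Gamma(z)\big).$$
Apart from $W$, this number depends only on $m$, $\delta$ and $\Pi_{A(m)}b$.

**Lemma 4.4.** *For $\rho\in(0,1)$ there is $\ell_0=\ell_0(d,\rho)$ such that the following holds for large $n$, with probability at least $1-2e^{-n/2}$. For every admissible pair $(m,\delta)$ there is a subspace $W$ of dimension $\ell_0$ with $\psi(W)<\rho$.*

*Proof.* First fix $(m,\delta)$, and restrict $z$ by $z_\mu\perp m_\mu,\delta_\mu$. Then products of different types in (10) are orthogonal. The process $\langle b,D_2(z)\rangle+\langle b',D_3(z)\rangle$ therefore has a covariance $\zeta/n$ as in Lemma 2.1.

Regard inner products of the tensors in (10), evaluated at $z$ and $z'$, as polynomials in $\langle z_\mu,z'_\mu\rangle$. Sum their partial derivatives at $z'=z$. The result is $\chi(m+\delta,z)$ for $U_2(m+\delta,z)$, it is $\chi(m,\delta)$ for $D_1$, and it is zero for $U_2(m,\delta)$. Hence
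$$\sum_\mu\partial_\mu\zeta=\chi(m+\delta,z)-\chi(m,\delta).$$
By Lemma 2.1, the expected maximum of the process for prescribed norms $\|z_\mu\|$ is at most $\Gamma(z)$. These maxima concentrate by (2). They are Lipschitz in the norms with constant $C(\|b\|_\sigma+\|b'\|_\sigma)$, and $\Gamma$ is $\frac12$-Hölder with constant $C$. A finite grid of norms thus gives, uniformly in $(m,\delta)$ for large $n$,
$$\mathbb E\max_z\big(\langle b,D_2(z)\rangle+\langle b',D_3(z)\rangle-\Gamma(z)\big)\le\rho/4 .\tag{12}$$

Take independent copies $b^1,\dots,b^\ell$ of $b$ and set
$$\Psi(b):=\mathbb E_{b^1,\dots,b^\ell}\max\ \frac1\ell\sum_{i=1}^\ell\big(\langle b,D_2(z^i)\rangle+\langle b^i,D_3(z^i)\rangle-\Gamma(z^i)\big).$$
The maximum is over all $z^1,\dots,z^\ell\in\mathbb B$ such that $m_\mu,\delta_\mu,z^1_\mu,\dots,z^\ell_\mu$ are mutually orthogonal in each mode. The tensors $D_2(z^i)$ are then mutually orthogonal, so $\Psi$ is $C/\sqrt\ell$-Lipschitz. By (12) and (2),
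$$\mathbb P\big(\Psi(b)>\rho/2\big)\le e^{-c\rho^2\ell n}.$$

Now choose the $z^i$ successively. Let $z^i$ maximise the $i$-th summand subject to orthogonality to the span $W_i$ of all components of $m,\delta,z^1,\dots,z^{i-1}$. The space $W_i$ is independent of $b^i$, and its dimension is at most $\ell_0:=d(\ell+2)$. Since $\psi$ does not increase when $W$ is enlarged, we obtain
$$\inf_{\dim W=\ell_0}\psi(W)\le\Psi(b).$$

On the event $\|b\|_\sigma\le d+1$, each $\psi(W)$ is $\frac12$-Hölder in $(m,\delta)$ with constant $C$. It therefore suffices to have $\Psi\le\rho/2$ on a $c\rho^2$-net of the admissible pairs. Such a net has at most $(C/\rho^2)^{2dn}$ points. For sufficiently large $\ell=\ell(d,\rho)$, a union bound and (4) finish the proof. ∎

The function $\psi$ is continuous on the Grassmannian. Let $W(m,\delta)$ be the first subspace with $\psi(W)<\rho$ in a fixed dense sequence of $\ell_0$-dimensional subspaces, or the first member of the sequence if there is none. This is a measurable function of $m$, $\delta$ and $\Pi_{A(m)}b$.

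### 4.3 Decomposition of the output

Fix a small $\theta>0$, and put $\rho=\theta^3$ and $\eta=c_1\rho^4$. The constant $c_1=c_1(d)>0$ is chosen below. Take $\varepsilon_0$ from Corollary 4.2, and consider a scheme with $N\le\varepsilon_0n^3/2$ measurements and output $x$. By conditioning on its random seed, we may assume that it is deterministic.

We replay the scheme, knowing $x$, and insert some extra measurements. Let $t$ count the original measurements made so far, and let $S$ be the span of all tensors measured so far. We maintain subspaces $X_\mu\subset\mathbb R^n$, vectors $m_\mu\in X_\mu$, and residuals $y_\mu=x_\mu-\Pi_{X_\mu}x_\mu$. Initially $t=0$, $S=\{0\}$, $X_\mu=\{0\}$ and $m=0$.

To *absorb* a unit vector $w\notin X_\mu$ in mode $\mu$, let $e$ be its normalised component orthogonal to $X_\mu$. Add $e$ to $X_\mu$. Add $se$ to $m_\mu$, where $s$ is $\langle x_\mu,e\rangle$ rounded towards zero to a multiple of $1/n$. An absorption keeps $m$ in $\mathbb B$ and lowers $\|y\|^2$ by at least $\langle w,y_\mu\rangle^2$.

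Stage $j=0,1,\dots$ starts with $m=m^j$ and $y=y^j$, and consists of four steps.

1. While $t<N$ and $|y^j|_{\mathcal L(S+\mathbb Ra_{t+1},\,m^j)}\le\theta$, make the next original measurement. Denote the resulting space $S$ by $S_j$.

2. If $t<N$, absorb a vector $w\in\mathcal L(S_j+\mathbb Ra_{t+1},m^j)$ in a mode with $|\langle w,y_\mu\rangle|>\theta$. If $t=N$, absorb $x_\mu/\|x_\mu\|$ in every mode with $y_\mu\ne0$, and declare this stage to be the last one, $j=J$.

3. Put $\delta=m-m^j$. For the admissible pair $(m^j,\delta)$, define $g_\mu$ by $\langle b,D_1(z)\rangle=\sum_\mu\langle g_\mu,z_\mu\rangle$. Form the list $\mathcal K$ consisting of
   - $\mathcal L(S_j,m^j)$ and $\mathcal L(S_j+A(m),m)$;
   - a $\frac12$-net, of size at most $5^{\ell_0}$, of the unit sphere of $W(m^j,\delta)$;
   - the nonzero $g_\mu$, normalised;
   - the final list $\mathcal K_{j-1}$ of the previous stage, where $\mathcal K_{-1}=\emptyset$.

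   If $|y|_{\mathcal K}>\rho$, absorb a vector of $\mathcal K$ in a mode where its correlation with $y_\mu$ exceeds $\rho$ in modulus, and repeat step 3 with the new $m$.

4. Set $\mathcal K_j=\mathcal K$, $m^{j+1}=m$, $y^{j+1}=y$ and $\delta^j=m^{j+1}-m^j$. Unless $j=J$, measure $b$ on $A(m^{j+1})$.

Since $\|x\|^2\le d$, we have $J\le d/\theta^2$, and there are at most $2d/\rho^2$ absorptions. For large $n$, all subspaces to which Corollary 4.2 is applied therefore have dimension at most $\varepsilon_0n^3$. Rounding gives $x=m+y+o(1)$ throughout, uniformly as $n\to\infty$. The pieces $\delta^j$ are mutually orthogonal in each mode, and $y^{J+1}=0$. We put $\delta^{J+1}=0$.

At the start of stage $j$ we have $A(m^j)\subset S$ and $|y^j|_{\mathcal L(S,m^j)}\le\theta$. For $j=0$ this is trivial, and for later stages it follows from steps 3 and 4. Step 1 preserves both properties. Step 3 gives $|y^{j+1}|_{\mathcal K_j}\le\rho$ and, for $j<J$, also $|y^{j+2}|_{\mathcal K_j}\le\rho$. Since $\delta^j=y^j-y^{j+1}+o(1)$, we conclude that
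$$|\delta^j|_{\mathcal L(S_j,m^j)}\le2\theta,\qquad|\delta^{j+1}|_{\mathcal K_j}\le3\rho\qquad(0\le j\le J).\tag{13}$$

**Lemma 4.5.** *With probability at least $1-e^{-c\rho^2n}$ for large $n$, we have $\|b\|_\sigma\le d+1$, and the following holds for every stage $j$. The estimate of Lemma 4.3 is valid for $S=S_j$. Moreover, for the pair $(m^j,\delta^j)$,*
$$Y_j:=\max_{z\in\mathbb B,\ z_1,\dots,z_d\perp W(m^j,\delta^j)}\big(\langle b,D_2(z)\rangle+\langle(\mathrm{Id}-\Pi_{S_j})b,D_3(z)\rangle-\Gamma(z)\big)\le2\rho .$$

*Proof.* Enumerate all lists measurably. The *protocol* of the replay records the value of $t$ and the number of absorptions in each stage. For each absorption, it also records the mode, the position of the vector in its list, and the rounded coefficient.

Each list has size $O(e^{\eta n})$, with a constant depending on $d$ and $\theta$. Hence, for large $n$, the number of pairs consisting of a protocol and a stage index is at most
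$$\exp(3d\eta n/\rho^2)=\exp(3dc_1\rho^2n).\tag{14}$$

Fix such a pair. Follow this protocol blindly, up to the end of step 3 of stage $j$, and skip any absorption that cannot be carried out. The blind run needs no advance knowledge of $x$. Indeed, $a_{t+1}$ is determined by the original measurements already made, and $x$ is determined by them if $t=N$. The vectors $g_\mu$ and the space $W(m^j,\delta)$ are available because $A(m^j)$ has been measured. So the blind run is a scheme in the sense of Definition 1.2, and $S_j$, $m^j$, $\delta^j$ and $W(m^j,\delta^j)$ are functions of its measured values.

Lemma 4.3 applies to this scheme. Conditionally on its measured values, $\langle b,D_2(z)\rangle$ is known. By (3), the tensor $(\mathrm{Id}-\Pi_{S_j})b$ has the law of $(\mathrm{Id}-\Pi_{S_j})b'$. Adding the independent centred tensor $\Pi_{S_j}b'$ cannot decrease the expected maximum, by Jensen's inequality. Thus the conditional expectation of $Y_j$ is at most $\psi(W(m^j,\delta^j))$. Since $\|D_3(z)\|\le C$, inequality (2) gives
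$$\mathbb P\big(Y_j>\psi(W(m^j,\delta^j))+\rho\big)\le e^{-c\rho^2n}.$$

Choose $c_1$ so small that these bounds survive a union bound over the pairs counted in (14). The actual replay coincides with the blind run of its own protocol. Lemma 4.4 and (4) complete the proof. ∎

### 4.4 Proof of Theorem 1.3

We work on the event of Lemma 4.5. Fix $j\le J$, use the notation of Section 4.2 for the pair $(m^j,\delta^j)$, and put $z=\delta^{j+1}$. Let $\tilde z$ be obtained by projecting each component of $z$ onto $W(m^j,\delta^j)^\perp$. By (13) and the definition of $\mathcal K_j$,
$$|\langle b,D_1(z)\rangle|\le C\rho,\qquad\|z-\tilde z\|\le C\rho .$$
Also $\Gamma(\tilde z)\le\Gamma(z)$. From $Y_j\le2\rho$ and $\|b\|_\sigma\le d+1$ we obtain
$$\langle b,D_1(z)+D_2(z)+D_3(z)\rangle\le\Gamma(z)+C\rho+\langle\Pi_{S_j}b,D_3(\tilde z)\rangle .$$

Each product $U(p)$ in $D_3(\tilde z)$ has at least three factors from $\delta^j$ and $\tilde z$, and its other factors come from $m^j$. By (13), each factor from $\delta^j$ or $\tilde z$ has seminorm $|\cdot|_{\mathcal L(S_j,m^j)}$ at most $C\theta$. Corollary 4.2 therefore gives
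$$\|\Pi_{S_j}U(p)\|\le\rho+C\theta\big(\|\delta^j\|^2+\|\delta^{j+1}\|^2\big).$$
Together with Lemma 4.3 and (10), this yields
$$\big\langle b,U_2(m^{j+1},\delta^{j+1})-U_2(m^j,\delta^j)\big\rangle\le\Gamma(z)+C\sqrt{\log(1/\theta)}\,\Big(\rho+\theta\big(\|\delta^j\|^2+\|\delta^{j+1}\|^2\big)\Big).$$

Sum over $j=0,\dots,J$. We have $U_2(0,\delta^0)=0$ because $d\ge3$, and $U_2(m^{J+1},0)=U(x)+o(1)$. Further, $(J+1)\rho\le C\theta$ and $\sum_j\|\delta^j\|^2\le d$. With $\chi_j:=\chi(m^j,\delta^j)$, it follows that
$$\Phi(x)\le\sum_{j=1}^J\|\delta^j\|\,(\chi_j-\chi_{j-1})^{1/2}+C\theta\sqrt{\log(1/\theta)}+o(1).\tag{15}$$

It remains to bound the sum by $\Lambda$. Only the last piece can vanish, and in that case we omit it. Put $s_j=\|m^j\|^2/d$. Let $f$ be the piecewise affine function with nodes $s_j$ that satisfies $f(0)=0$ and $f(s_{j+1})=\chi_j/d$. It is nondecreasing and defined on an interval $[0,\bar s]\subseteq[0,1]$. Since $\chi_0=0$, the sum in (15) equals $d\int_0^{\bar s}\sqrt{f'}$.

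For $s=(1-a)s_j+as_{j+1}$ with $a\in[0,1]$, inequality (11) gives
$$d\,f(s)\le(1-a)\chi(m^j,0)+a\,\chi(m^j,\delta^j)=\chi(m^j,\sqrt a\,\delta^j)\le d\,s^q .$$
Since $1/\omega$ is decreasing and $f(s)\le s^q$, integration by parts shows that
$$\int_0^{\bar s}\frac{f'}{\omega}\le\int_0^{\bar s}\frac{(s^q)'}{\omega}=\int_0^{\bar s}\omega .$$
By (7),
$$d\int_0^{\bar s}\sqrt{f'}\le\frac d2\int_0^{\bar s}\Big(\omega+\frac{f'}\omega\Big)\le\Lambda .$$

Choose $\theta$ so small that $C\theta\sqrt{\log(1/\theta)}\le\kappa/2$. The theorem follows with $\varepsilon=\min(\varepsilon_0/2,\,c\rho^2)$. ∎

## 5 Examples

The following examples are consequences of the two theorems.

### 5.1 Example 1

Let $k_n\to\infty$ with $k_n=o(n^2)$. For every ordering and every initial guess independent of $b$,
$$\|v_{k_n}\|\to\Lambda,\qquad\frac{\|v_{k_n}\|}{\|b\|_\sigma}\to\frac{\Lambda}{\Lambda^*}<1\qquad\text{in probability}.$$
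The lower bound follows from Theorem 1.4 and monotonicity, and the upper bound from Theorem 1.3.

The same limits hold if ALS is stopped at the first $k\ge2$ with $\|v_k\|-\|v_{k-1}\|\le\tau_n$, provided that $\tau_n\to0$ and $n^2\tau_n\to\infty$. By (4), the stopping index is at most $2+(d+1)/\tau_n=o(n^2)$ with high probability. It tends to infinity in probability because the $\lambda_k$ increase strictly.

ALS has been used to estimate spectral norms of random tensors [7]. For real Gaussian tensors and such stopping rules, the estimates converge to $\Lambda$ and not to the spectral norm.

### 5.2 Example 2

For the two-term tensor in [6, Example 1.2], the best approximation attracts the larger share of the initial guesses. For a Gaussian tensor, fix $\kappa\in(0,\Lambda^*-\Lambda)$. Consider the set of initial guesses from which ALS exceeds $\Lambda+\kappa$ within $\varepsilon n^2/d$ sweeps. By Theorem 1.3, Fubini's theorem and Markov's inequality, its normalised surface measure is at most $e^{-\varepsilon n/2}$, with probability at least $1-e^{-\varepsilon n/2}$.

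So even $e^{\varepsilon n/4}$ random restarts, each of this length, fail with high probability to reach the value of the best approximation.

### 5.3 Example 3

Let $d=3$. Let $N(\lambda)$ be the least number of measurements with which some scheme achieves $\Phi(x)\ge\lambda$ with probability at least $1/2$. For fixed $\lambda$ and large $n$,
$$N(\lambda)\le C\,(2\sqrt2-\lambda)^{-3/2}\,n\qquad\text{if }0<\lambda<2\sqrt2,$$
$$\varepsilon(\lambda)\,n^3\le N(\lambda)\le n^3\qquad\text{if }2\sqrt2<\lambda<\Lambda^* .$$
The first bound is attained by ALS. The upper bound in the second line is attained by reading all entries. Thus any fixed improvement on the value reached by ALS requires, up to a constant factor, as many measurements as the tensor has entries.

**Remark 5.1.** Two questions remain open. For $d\ge4$, we do not know whether the order $n^3$ in Theorem 1.3 is optimal. Also, we do not identify $\lim_{k\to\infty}\|v_k\|$ at fixed $n$. The results show that, with high probability, ALS needs at least of order $n^2$ sweeps to exceed $\Lambda$ by a fixed amount, if it ever does.
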